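# Transformers Can Miss All but One Feature In Context: Limits of Mean-field Dynamics on the Attention Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Suzuki (2024) showed that a mean-field MLP followed by linear attention, pretrained on regression tasks over $k$ unknown features, has a benign loss landscape. They inferred that almost all convergent gradient flows learn all $k$ features. We determine how many can be guaranteed. A flow of finite length with nondegenerate feature covariance, started from a law of full support that is not orthogonal to the target, learns at least one feature. For every $k\ge2$ this is optimal. We construct a smooth bounded activation and a realizable problem on which a large class of positive initial densities, including an open set of Gaussians when $k=2$, all converge to saddle points that have learned exactly one feature. Networks of finite width fail with probability tending to one as the width grows, even when attention is trained at a finite rate. Fitting the first feature removes the neurons needed for the others.

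## 1 Introduction

A Transformer that learns in context must store what its pretraining tasks have in common. Kim and Suzuki (2024) proposed a tractable model of this process. The tasks are linear in $k$ shared nonlinear features, an MLP has to find those features, and a linear attention layer performs the regression. For infinite width and infinitely fast attention, they proved that the loss has no spurious local minima along mixtures of parameter distributions. They also developed a formal saddle-avoidance theorem for Wasserstein gradient flow. From the two results they concluded that almost all convergent flows with nondegenerate features reach a global minimum.

Their quantitative guarantees use an extra birth-death step, which keeps supplying fresh neurons. This leaves open whether the step only accelerates learning or is needed for it. An initialization of small support may simply lack the right neurons, so the case of interest is a positive initial density, as suggested in their Remark 4.4. For convex losses, full support and convergence are the standard route to global optimality (Chizat and Bach, 2018). We therefore ask:

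> *How many features must gradient flow learn on the attention landscape, if it starts from a positive density and converges?*

The answer is one. Our contributions are as follows.

- We show that nondegenerate flows of finite length from full support end at critical points of the landscape. They learn at least one feature unless the initial features are orthogonal to all targets (Theorem 3.1).
- For every $k\ge2$, we construct a problem on which such flows learn exactly one feature, for a whole class of initial densities with no symmetry imposed. The final loss is a fraction $1-1/k$ of the loss of predicting zero (Theorem 4.1).
- We prove that the failure persists for all time at finite width $N$, with probability tending to one as $N\to\infty$. It also occurs under joint training of the MLP and attention.
- We locate the obstruction. The limit is a strict saddle along mixtures and a local minimum under bounded transport of neurons (Proposition 4.2).

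Preliminaries are in Appendix A, and the proofs for Sections 3 and 4 are in Appendices B and C.

### 1.1 Related Works

**In-context learning.** The regression framework is due to Garg et al. (2022), and Zhang et al. (2024) proved global convergence for a single linear attention layer. Our model and objective are those of Kim and Suzuki (2024).

**Mean-field dynamics.** For convex losses, Chizat and Bach (2018) showed under regularity assumptions that a convergent flow from a sufficiently spread initialization is optimal. Petit et al. (2026) extended this to vector outputs and Gaussian initializations, with consequences for large finite widths. Theorem 3.1 adapts their idea of finding neurons that would escape to infinity. We use finite length in place of their regular-value and nondegeneracy conditions. The closest negative result is by Boursier and Flammarion (2025), where ReLU networks with small initialization fail at every width. Their example relies on nonsmoothness. In ours the activation is smooth and the density stays positive at every finite time. Wei et al. (2019) and Rotskoff et al. (2019) analyze neuron replacement, and Dohare et al. (2024) use it against loss of plasticity in continual learning.

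**Landscape analyses.** In finite dimensions, gradient descent almost always avoids strict saddles (Lee et al., 2019). In Wasserstein space, Yamamoto et al. (2025) reach second-order stationary points in polynomial time, and Lascu and Suzuki (2026) improve the complexity. Their global guarantees assume that such points are near global minima. Yamamoto et al. list the present objective, with nondegenerate covariance, as an example. We show that this assumption can fail at the very point selected by the flow from a Gaussian initialization.

## 2 Model and Dynamics

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Frobenius norm of a matrix or the $L^2$ norm of a function of the input. Expectations are over the input $x\in\mathbb R^d$.

### 2.1 MLP-Attention Transformer

A neuron is $\theta=(a,w)\in\mathbb R^k\times\mathbb R^d$. This is the unconstrained parameter space that Kim and Suzuki allow after their Assumption 1. A law $\mu$ of neurons defines
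$$h_\mu(x)=\int a\,\sigma(w\cdot x)\,\mu(d\theta),\qquad \Sigma_\mu=\mathbb E[h_\mu h_\mu^\top].$$

**Assumption 1.** The activation $\sigma$ is $C^2$ with $\sigma,\sigma',\sigma''$ bounded, and $\mathbb E|x|^4<\infty$. The true features are $f^\circ=(f_1,\dots,f_k)=h_{\mu^\circ}$ for a law $\mu^\circ$ with finite second moment, and $\Sigma_{\mu^\circ}\succeq rI_k$ for some $r>0$.

Tasks are the functions $v\cdot f^\circ$, where $\mathbb E[vv^\top]=I_k$. Given an infinite prompt and an attention matrix $W\in\mathbb R^{k\times k}$, the model predicts $v^\top\mathbb E[f^\circ h_\mu^\top]Wh_\mu(x)$. For $l=1,\dots,k$ put
$$m_l=\mathbb E[f_lh_\mu],\quad b_l=W^\top m_l,\quad \zeta_l=f_l-b_l\cdot h_\mu,\quad p_l=\mathbb E[\zeta_lh_\mu]=m_l-\Sigma_\mu b_l.$$
The pretraining loss is $\mathcal L_{\rm TF}(\mu,W)=\frac12\sum_l\|\zeta_l\|^2$. If $\Sigma_\mu$ is invertible, the choice $W=\Sigma_\mu^{-1}$ is optimal and gives $p_l=0$. The *attention landscape* is
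$$\mathcal L(\mu)=\mathcal L_{\rm TF}(\mu,\Sigma_\mu^{-1})=\tfrac12\sum_l\operatorname{dist}(f_l,\operatorname{span}h_\mu)^2,$$
where $\operatorname{span}h_\mu$ is the span of the $k$ coordinates of $h_\mu$ in $L^2$.

### 2.2 Training Dynamics

Define
$$G(x)=\sum_l\big(\zeta_l(x)b_l+f_l(x)Wp_l\big),\qquad \phi(w)=\mathbb E[G(x)\sigma(w\cdot x)].$$
The first variation of $\mathcal L_{\rm TF}$ in $\mu$ is $-a\cdot\phi(w)$. Gradient flow with attention trained $\tau$ times faster than the MLP is
$$\dot a=\phi_t(w),\qquad \dot w=\nabla_w\big(a\cdot\phi_t(w)\big),\qquad \dot W=\tau\sum_lm_lp_l^\top,\tag{1}$$
where $\mu_t$ is the law of $\theta(t)$. For $\tau=\infty$ we replace the last equation by $W=\Sigma_{\mu_t}^{-1}$. This gives the Wasserstein gradient flow of $\mathcal L$ studied by Kim and Suzuki. If $\mu_0$ is an empirical measure on $N$ points, (1) trains a network of width $N$.

The loss decreases at the rate
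$$V_t^2:=-\frac{d}{dt}\mathcal L_{\rm TF}=\int|\dot\theta|^2d\mu_t+\tau\Big\|\sum_lm_lp_l^\top\Big\|^2,\tag{2}$$
with the last term omitted when $\tau=\infty$. We call $\Lambda(t)=\int_0^tV_s\,ds$ the *length* of the flow. A flow of finite length converges in the Wasserstein distance $\mathcal W_2$.

## 3 Mean-field Dynamics Learns One Feature

We say that $\mu$ *has learned exactly $j$ features* if there is a $j$-dimensional subspace $\mathcal V\subseteq\mathbb R^k$ such that, with optimal attention, tasks $v\in\mathcal V$ are predicted without error and tasks $v\perp\mathcal V$ are predicted by zero.

**Theorem 3.1 (one feature is learned).** *Let Assumption 1 hold and let $\tau=\infty$. Suppose that $\mu_0$ has full support and finite second moment, the flow has finite length, and $\inf_t\lambda_{\min}(\Sigma_{\mu_t})>0$. Then the first variation of $\mathcal L$ vanishes identically at the limit $\mu_\infty$, and $\mu_\infty$ has learned exactly $j$ features for some $j$. Moreover:*

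1. *If $\mathbb E[f^\circ h_{\mu_0}^\top]\ne0$, then $j\ge1$.*
2. *If $\mathcal L(\mu_0)<r/2$, then $j=k$.*

For $k=1$ this gives global optimality. The proof also applies to the convex loss $\|h_\mu-f^\circ\|^2$, for which a vanishing first variation implies optimality for every $k$. Any failure under these hypotheses must therefore come from the saddles that attention introduces.

## 4 Mean-field Dynamics Can Miss the Rest

### 4.1 A Class of Initializations

Let $d=1$ and $k\ge2$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $[1,1+\frac1{20k}]$ and equals one on some interval. Put
$$y_l=1+\frac{l}{10k},\qquad \chi_l(w)=\beta(y_l|w|),\qquad l=1,\dots,k.$$
The $\chi_l$ have disjoint supports in $\{0.9\le|w|\le1.1\}$. Let $A(\mu)$ be the $k\times k$ matrix with columns $\int a\chi_l(w)\,d\mu$. For $B\ge1$, let $\mathcal A_B$ consist of the laws with
$$B^{-1}\exp(-B|\theta|^2)\le\frac{d\mu}{d\theta}\le B\exp(-|\theta|^2/B),\qquad s_{\min}(A(\mu))\ge B^{-1},$$
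where $s_{\min}$ is the least singular value. The second condition will make the initial feature covariance invertible, as is needed to define the flow at $\tau=\infty$.

The class is stable under perturbation. If $\mu\in\mathcal A_B$, every law whose density ratio to $\mu$ is uniformly close to one lies in $\mathcal A_{2B}$. For large $B$, the class contains an open set of Gaussian mixtures: place $k$ narrow components with linearly independent $a$-means at points where the respective $\chi_l$ equal one.

For $k=2$, single Gaussians suffice. Take $w\sim\mathcal N(1,1)$ and $a\mid w\sim\mathcal N((1,w),I_2)$. The ratio of the entries in column $l$ of $A$ is an average of $z\tanh z$ over the positive part of $\operatorname{supp}\chi_l$. The two ratios differ, so $\det A\neq0$. By analyticity, $\det A\ne0$ for almost every mean and covariance. Any compact family of such Gaussians lies in a single $\mathcal A_B$.

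### 4.2 Convergence to a Saddle Point

**Theorem 4.1 (only one feature is learned).** *For every $k\ge2$ and $B\ge1$ there exist $\eta>0$ and*

- *a $C^\infty$ activation that is bounded together with each of its derivatives,*
- *an input law on $\mathbb R$ with $\mathbb Ex^4\le2$,*
- *a law $\mu^\circ$ with bounded, compactly supported density and $\Sigma_{\mu^\circ}=rI_k$, where $r\ge1/(32k^3)$,*

*with the following properties. Let $\mu_0\in\mathcal A_B$ and $\tau\in[1,\infty]$. If $\tau<\infty$, let $W_0$ be within $\eta$ of the inverse of the initial feature covariance.*

1. *(Infinite width.) The flow from $\mu_0$ exists for all time, has finite length, and satisfies $\inf_t\lambda_{\min}(\Sigma_{\mu_t})>0$. Its limit $\mu_\infty$ has learned exactly one feature, and the loss decreases to $(k-1)r/2$.*
2. *(Finite width.) Start instead from $N$ independent samples of $\mu_0$. With probability tending to one as $N\to\infty$, the flow exists for all time and its loss never falls below $(k-1)r/2$. After a finite time, it predicts zero on every task with $v_1=0$.*

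The optimal loss is zero, and predicting zero costs $kr/2$. Thus part 1 of Theorem 3.1 cannot be improved for any $k$. The proof also allows the initial loss to be arbitrarily close to $(k-1)r/2$. Taking $k=2$ shows that the threshold $r/2$ in part 2 is sharp.

The example satisfies Assumption 3 of Kim and Suzuki with the Gaussian birth law $\pi\propto\exp(-B|\theta|^2)$. The positive lower bound on $d\mu_t/d\pi$, which their birth-death step is designed to maintain, holds at $t=0$. Without that step, neither more time nor more width brings the loss below $(k-1)r/2$.

### 4.3 Two Kinds of Saddle Point

**Proposition 4.2.** *The limit $\mu_\infty$ in Theorem 4.1 has the following properties.*

1. *The first variation of $\mathcal L$ vanishes identically. There are a law $\mu'$ and $c>0$ such that $\mathcal L((1-s)\mu_\infty+s\mu')\le\mathcal L(\mu_\infty)-cs^2$ for small $s>0$.*
2. *Moving each neuron by a distance of at most one cannot decrease the loss. In particular, the Wasserstein Hessian at $\mu_\infty$ is positive semidefinite.*

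The example is therefore consistent with both the landscape theorem and the abstract saddle-avoidance theorem of Kim and Suzuki (their Theorems 3.3 and 4.3). What fails is the step connecting them. It converts negative curvature along a mixture into negative curvature under transport, and it needs a finite $\chi^2$-divergence between the rotated teacher and the current law. Along our infinite-width flow this divergence is finite at every finite time, since the density is bounded below on compact sets. It is infinite at the limit.

### 4.4 Idea of the Construction

Only neurons whose weight $w$ lies in a certain *corridor* can express $f_2,\dots,f_k$. The corridor has small positive initial mass. The feature $f_1$ has infinitely many small details on increasingly rare inputs, and these are fitted one after another. While the $j$th detail is being fitted, its residual pushes almost all remaining neurons out of the middle of the corridor.

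There are two difficulties. First, a force of fixed shape cannot act indefinitely, because neurons at its maxima would acquire unbounded output weights. Each stage therefore uses a narrower force, which does not touch the neurons already expelled. Second, some mass always remains and could start learning the missing features. We arrange that each stage leaves behind a mass exponentially small in a scale $M_j$, whereas the next stage lasts only polynomially long in $M_j$.

## 5 Conclusion

A benign attention landscape, full support and convergence together guarantee one learned feature, and in general no more. A guarantee for all features under the same assumptions needs a mechanism, such as birth-death, that keeps useful neurons available.

Our example is a worst-case construction with very large constants. Its activation is designed for the purpose and is constant on some intervals, its input law is atomic, and its second layer is unconstrained. Whether the same failure occurs for an analytic activation such as the sigmoid remains open.

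## A Preliminaries

The flow (1) is locally well posed when $\mu_0$ has Gaussian tails or finite support. Given a continuous path $t\mapsto G_t\in L^2$, the function $\phi_t$ is bounded in $C^2$ on bounded time intervals. The neuron equations then define a flow of diffeomorphisms, and $a(t)-a(0)$ is bounded uniformly over neurons. By Grönwall's inequality, two such paths $G,G'$ give trajectories that differ by at most $C\exp(C|a(0)|)\int_0^t\|G_s-G_s'\|\,ds$. The prefactor has all moments under $\mu_0$. Picard iteration on $(h_{\mu_t},W_t)$ therefore gives a unique local solution. It continues as long as $h_{\mu_t}$ and $W_t$ stay bounded.

Write $h_t=h_{\mu_t}$. By (2) and the Cauchy–Schwarz inequality,
$$\Big(\int|\theta(t)-\theta(s)|^2d\mu_0\Big)^{1/2}\le\Lambda(t)-\Lambda(s),\qquad \|\partial_th_t\|\le C\Big(1+\int|a|^2d\mu_t\Big)^{1/2}V_t.\tag{3}$$
Here $C$ depends only on the bounds for $\sigma$, $\sigma'$ and $\mathbb E|x|^2$.

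## B Proofs for Section 3

**Proof of Theorem 3.1.** By (3), $\mu_t$ converges in $\mathcal W_2$ and $\|\partial_th_t\|\le CV_t$. The map $h\mapsto G$ has bounded derivative where $\|h\|$ and $\Sigma^{-1}$ are bounded. Hence $\sup_w|\partial_t\phi_t(w)|\le C'V_t$, and $\phi_t\to\phi_\infty$ uniformly.

Suppose that $|\phi_\infty(w_*)|=4c>0$ for some $w_*$. Choose $t_0$ with $C'\int_{t_0}^\infty V_t\,dt\le c$. For a neuron with $a\ne0$, put $n=a/|a|$ and $U=n\cdot\phi_t(w)$. Then
$$\frac{d|a|}{dt}=U,\qquad \dot U=\frac{|(I-nn^\top)\phi_t|^2}{|a|}+|a|\,|\nabla_w(n\cdot\phi_t)|^2+n\cdot\partial_t\phi_t\ge-C'V_t.$$
At time $t_0$ the set $\{a\neq0,\ U>2c\}$ is open and nonempty. It has positive mass, because the flow preserves full support. Its neurons satisfy $|\dot a|\ge U\ge c$ at all later times. So $V_t$ is bounded away from zero, contradicting finite length. Thus $\phi_\infty\equiv0$.

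At the limit, let $\mathbf B=\mathbb E[f^\circ h^\top]\Sigma^{-1}$ and $\zeta=f^\circ-\mathbf Bh$, so that $G=\mathbf B^\top\zeta$. Integrating $\phi_\infty(w)a^\top=0$ against $\mu^\circ$, and using $\mathbb E[\zeta h^\top]=0$, gives
$$0=\mathbf B^\top\mathbb E[\zeta f^{\circ\top}]=\mathbf B^\top\mathbb E[\zeta\zeta^\top].$$
Let $\mathcal V$ be the range of $\mathbf B$. For $v\in\mathcal V$ we obtain $v\cdot\zeta=0$. For $v\perp\mathcal V$ the prediction $v^\top\mathbf Bh$ is zero.

If $\mathcal V=\{0\}$, then $\mathcal L(\mu_\infty)=\frac12\operatorname{tr}\Sigma_{\mu^\circ}$, which exceeds $\mathcal L(\mu_0)$ when $\mathbb E[f^\circ h_0^\top]\neq0$. If $\mathcal V\ne\mathbb R^k$, a unit vector $v\perp\mathcal V$ gives $\mathcal L(\mu_\infty)\ge\frac12\|v\cdot f^\circ\|^2\ge r/2$. Both claims follow because the loss is nonincreasing. ∎

## C Proofs for Section 4

Throughout this appendix, $C$ and the constants in $O(\cdot)$ depend only on $k$ and $B$. The parameter $R$ is chosen last, sufficiently large in terms of $k$ and $B$.

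### C.1 The Problem Instance

Let $M_1=R$ and $M_{j+1}=M_j^{1000}$. Define
$$\kappa_j=M_j^{-100},\quad e_j=M_j^{-97},\quad x_j=M_j^{300},\quad \rho_j=M_j^{-1300},\quad \nu_j=M_{j+3}^{-1},$$
$$T_j=\frac{M_j}{\rho_j\kappa_j}=M_j^{1401},\qquad t_1=0,\qquad t_{j+1}=t_j+T_j.$$
For large $R$, uniformly in $j$, we have $C4^j\le M_j^{1/100}$, and $\exp(-M_j/C)$ is smaller than any fixed negative power of $M_j$.

**Inputs.** The input equals $x_j$ with probability $\rho_j$. It equals each of $\pm y_1,\dots,\pm y_k$ with probability $\rho_0=(1-\sum_{j\ge1}\rho_j)/(2k)$. Since $\rho_jx_j^4=M_j^{-100}$, we have $\mathbb Ex^4\le2$. Write $\rho(x)$ for the mass of an input $x$, and put $F(x)=\rho(x)G(x)$. Then $\phi(w)=\sum_xF(x)\sigma(xw)$.

**Activation.** Put $u(w)=|w|/R-3$, and define the corridor $\mathcal C=\{|u|\le2\}$. Let
$$u_j=1+2^{1-j},\qquad \bar u_j=u_{j+1}+2^{-j-1}.$$
Choose smooth functions as follows.

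- The function $\psi_j:\mathbb R\to[0,5]$ equals $1+u^2$ for $|u|\le\bar u_j$ and vanishes for $|u|\ge u_j$. Its $n$th derivative is bounded by $C_n2^{nj}$.
- The function $D_j:\mathbb R\to[0,1]$ equals one on $[2+2^{-j},\,2+2^{-j}+\kappa_j]$ and vanishes outside the $\kappa_j^2$-neighborhood of this interval. Its $n$th derivative is bounded by $C_n\kappa_j^{-2n}$.

We store these functions in disjoint windows of one activation, a device that goes back at least to Maiorov and Pinkus (1999):
$$\sigma(z)=\beta(|z|)+\operatorname{sgn}(z)\,\beta\Big(\frac{2|z|}{5R}\Big)+\sum_{j\ge1}\Big[D_j\Big(\frac{|z|}{x_j}\Big)+\psi_j\Big(u\Big(\frac z{x_j}\Big)\Big)\Big].$$
Then $|\sigma|\le5$, and each derivative of $\sigma$ is bounded independently of $R$. With the convention $x_0=1$, $\sigma(z)$ vanishes unless $|z|$ lies in one of the windows $[x_i,5Rx_i]$, $i\ge0$. Consequently,
$$\begin{aligned}\sigma(x_jw)&=D_j(|w|)+\psi_j(u(w))&&\text{for }\tfrac12\le|w|\le6R,\\ \sigma(\pm y_lw)&=\chi_l(w)\pm\operatorname{sgn}(w)\chi_l\big(\tfrac{2w}{5R}\big)&&\text{for }|w|\le R^2.\end{aligned}\tag{4}$$
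For all $w$, the odd part of $\sigma(y_lw)$ equals $\operatorname{sgn}(w)\chi_l(\frac{2w}{5R})$. It is supported in $\{-\frac34\le u\le-\frac14\}$.

Define the following sets of weights $w$, which we identify with the corresponding sets of neurons:
$$Q_l=\{\chi_l=1\},\qquad P_j=\{2+2^{-j}\le|w|\le2+2^{-j}+\kappa_j\},$$
$$Y_j=\{|w|\le\kappa_j^2\}\cup\{|w|\ge M_j^2\}\cup\{0<\operatorname{dist}(w,P_j)\le\kappa_j^2\}.$$

**Lemma C.1.** *The function $w\mapsto\sigma(x_jw)$ vanishes outside $P_j\cup Y_j\cup\{|u|<u_j\}$. No neuron enters or leaves any of the sets $Q_l,P_j,Y_j,\mathcal C$. On $Q_l$ we have $\dot a=F(y_l)+F(-y_l)$, and on $P_j$ we have $\dot a=F(x_j)$. Finally, $\partial_u\phi=0$ at $u=0$.*

*Proof.* Windows $i<j$ contribute to $\sigma(x_jw)$ only if $|w|\le5Rx_{j-1}/x_j\le\kappa_j^2$. Windows $i>j$ contribute only if $|w|\ge x_{j+1}/x_j\ge M_j^2$. This proves the first claim.

If $|w|\in\{\kappa_j^2,M_j^2\}$, then $|xw|$ lies outside all windows for every input $x$, so $\partial_w\sigma(xw)=0$. By (4), these derivatives also vanish on $Q_l$ and $P_j$, at distance $\kappa_j^2$ from $P_j$, and at $u\in\{0,\pm2\}$. At all these points $\dot w=0$ whatever the value of $a$. Uniqueness for the neuron equations gives the invariance. The formulas for $\dot a$ follow from (4). ∎

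**True features.** Let $\mathrm U_S$ denote the uniform probability density on $S\subset\mathbb R$, and let $S_j=\{w:u_{j+1}<|u(w)|<\bar u_j\}$. With $c_0=1/(4k)$, define $q:\mathbb R\to\mathbb R^k$ by
$$q_1=c_0\mathrm U_{Q_1}+\sum_{j\ge1}\frac{e_j-e_{j+1}}{1+u^2}\,\mathrm U_{S_j},\qquad q_l=c_1\operatorname{sgn}(w)\,\mathrm U_{(5R/2)Q_l}\quad(l\ge2).$$
Set $f^\circ(x)=\int q(w)\sigma(xw)\,dw$. On $S_i$, the function $\psi_j$ equals $1+u^2$ if $i\ge j$ and vanishes if $i<j$. Hence (4) and parity give
$$f_1(\pm y_1)=c_0,\qquad f_1(x_j)=e_j,\qquad f_l(\pm y_l)=\pm c_1\quad(l\ge2),\tag{5}$$
and all other values on the inputs are zero. The $f_l$ are orthogonal. Choose $c_1>0$ so that
$$2\rho_0c_1^2=2\rho_0c_0^2+\sum_j\rho_je_j^2=:r.$$
Then $\mathbb E[f^\circ f^{\circ\top}]=rI_k$ and $r\ge1/(32k^3)$.

The function $q$ is bounded and compactly supported, and $\bar q:=\int|q|\le\frac12$. Draw $w$ with density $|q|/\bar q$, and draw $a$ uniformly from the ball of radius $\frac12$ centered at $\bar q\,q(w)/|q(w)|$. The resulting law $\mu^\circ$ has bounded, compactly supported density and satisfies $h_{\mu^\circ}=f^\circ$.

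### C.2 Regular Initializations

We treat infinite and finite width together. For a set $S$ of initial neurons, let $\omega(S)=\int_S(1+|a|)\,d\mu_0$. The following sets will contain the neurons that may still be in the middle of the corridor during a given stage:
$$Z_1=\mathcal C,\qquad Z_{j+1}=\{\theta\in\mathcal C:\ |a|>M_j\ \text{ or }\ |u|<\exp(-M_j)\}.$$
Fix a large $K=K(k,B)$. For $J\in\{1,2,\dots,\infty\}$, call $\mu_0$ *$J$-regular* if the following hold.

- **(R0)** $\int|a|^2d\mu_0\le K$, $s_{\min}(A(\mu_0))\ge1/K$, and $\mu_0(Q_l)\ge1/K$ for all $l$.
- **(R1)** For all $j$, we have $\omega(P_j)\le M_j\kappa_j$, $\omega(Y_j)\le M_j\kappa_j^2$ and $\omega(Z_j)\le\nu_j^2$. For $j<J$, we have $\kappa_j/K\le\mu_0(P_j)\le K\kappa_j$.
- **(R2)** If $J<\infty$, the sets $Z_J$, $Y_j$ for $j\ge J$, and $P_j$ for $j>J$ are null. The mass $\mu_0(P_J)$ is either zero or at least $\kappa_J^{3/2}$.

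**Lemma C.2.** *Every $\mu_0\in\mathcal A_B$ is $\infty$-regular. With probability tending to one, the empirical measure of $N$ samples from $\mu_0$ is $J$-regular for $J=\min\{j:N\le\kappa_j^{-3/2}\}$.*

*Proof.* Choose $K$ so that (R0) and the two-sided bound on $\mu_0(P_j)$ hold with a factor of two to spare. The density bounds give $\omega(P_j)\le C\kappa_j$ and $\omega(Y_j)\le C\kappa_j^2$. They also give $\omega(Z_1)\le C\exp(-R^2/C)$ and $\omega(Z_{j+1})\le CR\exp(-M_j)$. Hence $\omega(Z_j)\le\nu_j^3$, and the first claim follows.

For the sample, (R0) follows from the law of large numbers. By Markov's inequality, the three bounds on $\omega$ at index $j$ fail with probability at most $C/M_j$. For $j<J$, Chebyshev's inequality shows that the two-sided bound fails with probability at most $C/(N\kappa_j)\le C\kappa_j^{1/2}$. These bounds are summable in $j$, and for each fixed $j$ the failure probability tends to zero. Dominated convergence gives (R1).

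The expected number of samples in the sets that (R2) requires to be null is at most $CN\kappa_J^2\le C\kappa_J^{1/2}$, which tends to zero. If $P_J$ contains a sample, its mass is at least $1/N\ge\kappa_J^{3/2}$. ∎

From now on $\mu_0$ is one of the $J$-regular laws of Lemma C.2, and $\eta=\nu_1$. Write $h_l^\pm=\frac12(h(y_l)\pm h(-y_l))$. By (5),
$$m_1=2\rho_0c_0h_1^++\sum_j\rho_je_jh(x_j),\qquad m_l=2\rho_0c_1h_l^-\quad(l\ge2).\tag{6}$$

**Lemma C.3.** *As long as $\Lambda(t)\le1/R$, the quantities $\sup_x|h_t(x)|$, $\|\Sigma^{-1}\|$, $\|W\|$, $|m_1|^{-1}$ and $|b_1|^{-1}$ are at most $C$. Also $|F(x)|\le C\rho(x)$, and $|\dot a|\le C$ for every neuron. If in addition $t\le t_i$, then*
$$\int_{P_i}|a|\,d\mu_t\le M_i\kappa_i,\qquad \int_{Y_i}|a|\,d\mu_t\le M_i^3\kappa_i^2.\tag{7}$$

*Proof.* By (3) and (R0), $\int|a|^2d\mu_t\le C$. Hence $|h_t(x)|\le C$ and $\|h_t-h_0\|\le C/R$. At time zero, (4) shows that $h_l^+$ differs from column $l$ of $A(\mu_0)$ by at most $5\omega(Y_1)$. So the matrix with columns $h_l^+$ has least singular value at least $1/C$ throughout. Since $\Sigma\succeq2\rho_0\sum_lh_l^+h_l^{+\top}$, this bounds $\Sigma^{-1}$. By (6) it also bounds $|m_1|^{-1}$.

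For $\tau<\infty$, put $\Delta=W-\Sigma^{-1}$. Then $\dot W=-\tau(\sum_lm_lm_l^\top)\Delta\Sigma$, whose Frobenius inner product with $\Delta$ is nonpositive. Therefore
$$\|\Delta_t\|\le\eta+\int_0^t\|\partial_s\Sigma^{-1}\|\,ds\le C/R,$$
uniformly in $\tau$. The bounds on $W$, $b_1$, $F$ and $\dot a$ follow.

Up to time $t_i$, the weight $a$ changes by at most $C\rho_it_i\le1$ on $P_i$, and by at most $Ct_i\le M_i^2$ on $Y_i$. Now (R1) gives (7). ∎

### C.3 Expelling the Neurons

Let $\mathcal E=\mathcal L_{\rm TF}-(k-1)r/2$ and $\Gamma(t)=\int_0^t\|\phi_s\|_{C^2}\,ds$. Here and below, the $C^2$ norm is taken on the corridor in the variable $u$. *Stage $j$* is the interval $[t_j,t_{j+1}]$ if $j<J$, and $[t_J,\infty)$ if $j=J$.

**Proposition C.4.** *For every finite $j\le J$, the flow exists through stage $j$ and has length at most $M_j^{-20}$ on that stage. At time $t_j$:*

- **(a)** $\mathcal E(t_j)\le4\rho_je_j^2$.
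- **(b)** $\Gamma(t_j)\le M_j^{1/2}$.
- **(c)** *Every neuron that started in $\mathcal C\setminus Z_j$ has $|u(t_j)|\ge u_j+2^{-j-1}$.*

*Proof.* For $j=1$, claims (b) and (c) are trivial. For (a), choose $b$ with $|b|\le C$, $b\cdot h_1^+=c_0$ and $b\cdot h_l^+=0$ for $l\ge2$. By (R1) and Lemma C.1, the function $f_1-b\cdot h_0$ is $O(\nu_1)$ at the points $\pm y_l$, equals $e_1(1+O(M_1^{-2}))$ at $x_1$, and is $O(1)$ at the other inputs. Hence $\operatorname{dist}(f_1,\operatorname{span}h_0)^2\le2\rho_1e_1^2$. The other $k-1$ squared distances are at most $r$. Changing $W$ by $\eta$ changes the loss by $O(\nu_1)$, so (a) holds.

Now assume (a)–(c) at $t_j$, together with the length bounds for earlier stages. Write $M=M_j$. Let $\nu=\nu_j$ if $j<J$, and $\nu=0$ if $j=J$. In Steps 1–3 we work on the maximal initial part of the stage on which the flow exists and
$$\Lambda(t)-\Lambda(t_j)\le M^{-20}.\tag{8}$$
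Lemma C.3 applies there, since $\sum_iM_i^{-20}<1/R$.

**Step 1: expelled neurons stay out.** By (2) and Lemma C.1, $\mu_0(P_i)|F(x_i)|^2\le V^2$. With (8) and $\kappa_i^{-1/2}\le M^{1/20}$ for $i<j$, this gives
$$\sum_{i<j}4^i\int_{t_j}^t|F(x_i)|\,ds\le M^{-19}.\tag{9}$$
On $\{u_j\le|u|\le2\}$ we have $\phi=\sum_{i<j}F(x_i)\psi_i(u)$, and in the corridor $\dot u=R^{-2}a\cdot\partial_u\phi$. A neuron from $\mathcal C\setminus Z_j$ has $|a(t_j)|\le M$ by (b). While it stays in $\{|u|\ge u_j\}$, (9) gives $|a|\le2M$, and $u$ changes by at most $CM^{-18}<2^{-j-1}$. By (c), it cannot reach $|u|=u_j$. So only neurons from $Z_j$ can lie in $\{|u|<u_j\}$.

For $j<J$ we have $(1+Ct_{j+1})\omega(Z_j)\le\nu_j$, and for $j=J$ the set $Z_j$ is null. In both cases,
$$\int_{\{|u|<u_j\}}|a|\,d\mu_t\le\nu.\tag{10}$$
Hence $|h_l^-|\le\nu$ for all $l$. By (6), the vectors $m_l,b_l,p_l$ are $O(\nu)$ for $l\ge2$. For these $l$ we have $\|\zeta_l\|^2=r-2b_l\cdot m_l+b_l^\top\Sigma b_l=r+O(\nu^2)$. Therefore
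$$\mathcal E=\tfrac12\|\zeta_1\|^2+O(\nu^2),\qquad F(x)=\rho(x)\big[\zeta_1(x)b_1+f_1(x)Wp_1+O(\nu)\big].\tag{11}$$
Since $f_1(y_l)=f_1(-y_l)$, we also have
$$|\zeta_1(y_l)-\zeta_1(-y_l)|+|F(y_l)-F(-y_l)|\le C\nu.\tag{12}$$

**Step 2: the speed controls the residual.** We have $|p_1|\le C(V+\nu)$. For $\tau=\infty$ this holds because $p_1=0$. For $1\le\tau<\infty$ it follows from (2) and $|m_1|\ge1/C$.

The velocity on $Q_l$ gives $|F(y_l)+F(-y_l)|\le CV$. Together with (11), (12) and $|b_1|\ge1/C$, this yields $|\zeta_1(\pm y_l)|\le C(V+\nu)$. In the same way, whenever $\mu_0(P_i)>0$,
$$\rho_i\zeta_1(x_i)^2\le\frac{CV^2}{\rho_i\,\mu_0(P_i)}+C\rho_i\nu^2.\tag{13}$$

**Step 3: the length of the stage.** Suppose $j<J$. By (11), $\mathcal E\ge-C\nu^2$. The Cauchy–Schwarz inequality and (a) give
$$\Lambda(t)-\Lambda(t_j)\le(5T_j\rho_je_j^2)^{1/2}\le M^{-46}.\tag{14}$$

Suppose $j=J$. If $\mu_0(P_i)=0$, then $i\ge J$, and (R2), (10) and Lemma C.1 give $h_t(x_i)=0$. These inputs contribute a constant $\mathcal E_*\ge0$ to $\mathcal E$. By (11) and Step 2,
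$$0\le\mathcal E-\mathcal E_*\le\frac{CV^2}{\rho_J\kappa_J^{3/2}}.$$
Since $\dot{\mathcal E}=-V^2$, we have $V\le-C\rho_J^{-1/2}\kappa_J^{-3/4}\frac d{dt}\sqrt{\mathcal E-\mathcal E_*}$ as long as $\mathcal E>\mathcal E_*$, and $V=0$ afterwards. Integrating, as in the usual Łojasiewicz argument, gives
$$\Lambda(t)-\Lambda(t_J)\le Ce_J\kappa_J^{-3/4}=CM^{-22}.$$

In both cases (8) improves strictly. So the flow exists and all the estimates above hold throughout the stage. If $j=J$ we are done. Assume from now on that $j<J$. It remains to prove (a)–(c) at $t_{j+1}$.

**Step 4: the loss at the end of the stage.** By (7), (10) and Lemma C.1, $|h_t(x_{j+1})|\le CM_{j+1}\kappa_{j+1}$. Hence $|\zeta_1(x_{j+1})|\le2e_{j+1}$. The inputs $x_i$ with $i\ge j+2$ contribute $O(\rho_{j+2})$ to $\mathcal E$. Summing (13) over $i\le j$ gives
$$\mathcal E\le\frac{CV^2}{\rho_j\kappa_j}+3\rho_{j+1}e_{j+1}^2.$$
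Since $\dot{\mathcal E}=-V^2$ and $\rho_j\kappa_jT_j=M$, Grönwall's inequality yields
$$\mathcal E(t_{j+1})\le3\rho_{j+1}e_{j+1}^2+\exp(-M/C)\le4\rho_{j+1}e_{j+1}^2.$$
This is (a).

**Step 5: the force in the corridor.** Let $X(t)=\int_{P_j}a\,d\mu_t$ and $\bar b=b_1(t_j)$. For any set $S$ of neurons, (3) and (14) give
$$\int_S|a(t)-a(t_j)|\,d\mu_0\le\mu_0(S)^{1/2}M^{-46}.$$
Apply this to $P_j$ and $Y_j$, and use (7) and (10). We obtain
$$|X(t_j)|\le\kappa_jM,\qquad |X(t)|\le C\kappa_jM^4,\qquad h_t(x_j)=X(t)+O(\kappa_jM^{-45}).$$
By (a) and (11), $|p_1|\le C\|\zeta_1\|\le C\rho_j^{1/2}e_j$. Since $b_1=\Sigma^{-1}(m_1-p_1)$, (3) and (14) give $b_1=\bar b+O(M^{-46})$. Put $\xi=e_j-\bar b\cdot X$. Then (11) becomes
$$F(x_j)=\rho_j\big[\xi\,\bar b+O(\kappa_jM^{-42})\big].$$

Because $\dot X=\mu_0(P_j)F(x_j)$, we have
$$\dot\xi=-\lambda\big[\xi+O(\kappa_jM^{-42})\big],\qquad \lambda=\rho_j\,\mu_0(P_j)\,|\bar b|^2\in[\rho_j\kappa_j/C,\ C\rho_j\kappa_j].$$
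Thus $\xi(t)=\xi(t_j)\exp(-\lambda(t-t_j))+O(\kappa_jM^{-42})$, where $\xi(t_j)=e_j(1+O(M^{-2}))$. Define
$$n=\bar b/|\bar b|,\qquad g(t)=\rho_j|\bar b|\,\xi(t_j)\exp(-\lambda(t-t_j))>0.$$
Integrating over the stage, and using $e_j/\kappa_j=M^3$, we find
$$M^3/C\le\int g\,dt\le CM^3,\qquad \int|F(x_j)-gn|\,dt\le CM^{-41}.\tag{15}$$

The other terms of $\phi$ on the corridor are small. Those from $x_i$ with $i<j$ are bounded by (9). Those with $i>j$ have integrated $C^2$ norm at most $CT_j\sum_{i>j}4^i\rho_i$. Those from the points $\pm y_l$ have integrated $C^2$ norm at most $CT_j\nu$, by (4) and (12). Hence, on each of the two components of the corridor,
$$\phi_t=g(t)\,\psi_j(u)\,n+\varepsilon_t(u),\qquad \int\|\varepsilon_t\|_{C^2}\,dt\le CM^{-19},\qquad \partial_u\varepsilon_t(0)=0.\tag{16}$$
In particular, $\Gamma(t_{j+1})\le M^{1/2}+C4^jM^3\le M_{j+1}^{1/2}$. This is (b).

**Step 6: expulsion.** Take a neuron that started in $\mathcal C\setminus Z_{j+1}$, so $|a(0)|\le M$ and $|u(0)|\ge\exp(-M)$. Before $t_j$ it satisfies $|a|\le2M$ by (b). Since $\partial_u\phi(0)=0$, we have $|\dot u|\le|a|\,\|\phi\|_{C^2}|u|$. Therefore $|u(t_j)|\ge\exp(-M-2M^{3/2})\ge\exp(-M^2)$.

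During the stage, $|a|\le CM^3$. Put $\alpha=a\cdot n$. By (16), there is a function $\delta(t)\ge0$ with $\int\delta\,dt\le M^{-15}$ such that
$$\dot\alpha\ge g\,\psi_j(u)-\delta,\qquad \big|\dot u-R^{-2}g\alpha\,\psi_j'(u)\big|\le\delta|u|,\qquad \frac d{dt}\psi_j(u)\le R^{-2}g\alpha\,\psi_j'(u)^2+\delta.\tag{17}$$

Let $\epsilon=2^{-j-2}$. Claim (c) at $t_{j+1}$ says that $|u(t_{j+1})|\ge\bar u_j-\epsilon$. Suppose that it fails. Let $t_*$ be the last time in the stage at which $|u|\ge\bar u_j$, and let $t_*=t_j$ if there is no such time. Put
$$s=\int_{t_*}^{t_{j+1}}g\,dt,\qquad \alpha_*=\alpha(t_*)-M^{-15}.$$
On $[t_*,t_{j+1}]$ we have $\psi_j=1+u^2$. So (17) gives $\alpha(t)\ge\alpha_*+\int_{t_*}^tg$ and $\frac d{dt}\log|u|\ge2R^{-2}g\alpha-\delta$. Integrating,
$$\log\frac{|u(t_{j+1})|}{|u(t_*)|}\ge R^{-2}(s^2+2\alpha_*s)-M^{-15}.\tag{18}$$

We claim that $\int_{t_j}^{t_*}g\le3M$. This is trivial if $t_*=t_j$. Otherwise $|u(t_*)|=\bar u_j\le2$, so the left side of (18) is at most $-\epsilon/2$. The right side is at least $-\min(\alpha_*,0)^2-M^{-15}$. Hence $\alpha_*\le-\sqrt\epsilon/2$. Since $\dot\alpha\ge-\delta$, it follows that $\alpha<0$ on all of $[t_j,t_*]$. On that interval, the last inequality in (17) then gives
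$$\psi_j(u(t))\ge\psi_j(u(t_*))-M^{-15}\ge1.$$
The first inequality in (17) now yields $\int_{t_j}^{t_*}g\le\alpha(t_*)-\alpha(t_j)+M^{-15}\le3M$, as claimed.

By (15) and the claim, $s\ge M^3/C$. Also $\alpha_*\ge-3M$ and $R\le M$. So the right side of (18) is at least $M^4/C$. The left side is at most $M^2+\log2$, because $|u(t_*)|\ge\exp(-M^2)$ in both cases. This contradiction proves (c) and completes the induction. ∎

### C.4 Proofs of Theorem 4.1 and Proposition 4.2

**Proof of Theorem 4.1.** By Proposition C.4, the flow from a regular initialization exists for all time and has total length at most $\sum_jM_j^{-20}<1/R$. Lemma C.3 therefore bounds $\Sigma_{\mu_t}^{-1}$ uniformly.

For part 1, take $J=\infty$. By (a) and (11), $\mathcal E\to0$ and $\|\zeta_1\|\to0$. Since $b_1$ is bounded, $f_1\in\operatorname{span}h_{\mu_\infty}$. By (c), $\mu_{t_j}(|u|<1)\le\mu_0(Z_j)\to0$. The set $\{|u|<1\}$ is open, so
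$$\mu_\infty(|u|<1)=0.\tag{19}$$
Hence $h_l^-=0$ at the limit, and $m_l=0$ for $l\ge2$ by (6). Thus $\mu_\infty$ has learned exactly one feature. Claim (a) at $j=1$ also shows that the initial loss is within $4\rho_1e_1^2$ of the final loss, which can be made arbitrarily small by increasing $R$.

For part 2, Lemma C.2 shows that the empirical measure is $J$-regular for a finite $J$, with probability tending to one. During stage $J$, (10) holds with $\nu=0$. So for $t\ge t_J$ we have $m_l=0$ for all $l\ge2$. Tasks with $v_1=0$ are then predicted by zero, and the loss is at least $(k-1)r/2$. By monotonicity, the same bound holds at earlier times. ∎

**Proof of Proposition 4.2.** At $\mu_\infty$ with $W=\Sigma_{\mu_\infty}^{-1}$, we have $\zeta_1=0$, $b_l=0$ for $l\ge2$, and $p_l=0$ for all $l$. Hence $G=0$, and the first variation vanishes.

Choose a unit vector $n\perp b_1$. Let $\mu'$ be the image of $\mu^\circ$ under $(a,w)\mapsto(a_2n,w)$, so that $h_{\mu'}=f_2\,n$. For small $s>0$, the features of $(1-s)\mu_\infty+s\mu'$ span a space containing both $f_1$ and
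$$(1-s)\,n\cdot h_{\mu_\infty}+sf_2.$$
This function has norm at most $C$, and its inner product with $f_2$ is $sr$. So the loss is at most $(k-1)r/2-s^2r^2/(2C^2)$, which proves part 1.

For part 2, moving each neuron by at most one changes $u$ by at most $1/R$. By (19), the new law gives no mass to $\{|u|\le\frac34\}$. It therefore has $m_l=0$ for $l\ge2$, and its loss is at least $(k-1)r/2=\mathcal L(\mu_\infty)$ for every $W$. In particular, the second derivative of $\mathcal L$ along every bounded vector field is nonnegative. Since the first variation vanishes identically, this second derivative is the Hessian of the loss in $h$, composed with the linearization of $h$. That linearization is bounded on $L^2(\mu_\infty)$ by the estimate behind (3). Bounded fields are dense in $L^2(\mu_\infty)$, so the Wasserstein Hessian is positive semidefinite. ∎
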